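# Exact Gain Conditions for the Insensitivity of Decentralized Cooperative Online Estimation to Bounded Time Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether bounded communication delays can change the consistency of the consensus+innovations estimation algorithm at all. The observation matrices, graphs and delays are random and may be correlated, and no excitation or connectivity condition is imposed. Let $a(k)$ and $b(k)$ be the innovation and consensus gains. We determine exactly the gains for which, on every network of a given class, the delayed algorithm is mean square consistent if and only if the delay-free one is. For conditionally balanced digraphs, whose weights may be negative, the condition is $\sum b^2(k)<\infty$. For arbitrary digraphs with nonnegative weights, it is $\sum b^3(k)<\infty$. For digraphs with both properties, it is $\sum a(k)b^3(k)<\infty$. For $a(k)=b(k)=(k+1)^{-\tau}$, the critical exponents are thus $1/2$, $1/3$ and $1/4$. When the last series diverges, a one-step delay between two nodes can destroy consistency, and it can also create consistency. The mechanism is a geometric phase produced by slowly turning observation matrices.

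## I. Introduction

In sensor networks and multi-area power grids, an unknown parameter is often estimated without a fusion center. Each node corrects its estimate by its own measurements and averages it with the estimates of its neighbours. Links and sensors fail at random, and the estimates that arrive are usually a few steps old.

Much is known about such algorithms without delays. Kar and Moura [2] proved consistency under global observability and mean connectivity, with two gains decaying at different rates. Wang, Li and Zhang [1] allowed dependent, nonstationary graphs and observation matrices under a *stochastic spatio-temporal persistence of excitation* condition. Zhang, Li and Fu [3] weakened this to a sample path condition, and Fu, Chen and Li [4] treated continuous time.

Delays have been handled one convergence criterion at a time. In stochastic approximation they are treated as a vanishing perturbation ([5], [6]). Hua *et al.* [7] showed that delayed diffusion LMS converges under the step-size condition of the delay-free algorithm. For averaging without observations, Proskurnikov and Calafiore [8] showed that consensus criteria for type-symmetric graphs survive bounded delays. The closest work is [1]. Its delayed case requires either extra excitation, or a small initial gain together with $b(k)=O(a(k))$.

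This gap between the two cases of [1] suggests a question that involves no particular criterion. *For given gains, is there any network on which bounded delays decide whether the algorithm is consistent?* We know of no earlier treatment of this question. A delay changes one step by $O(b^2(k))$. If these changes are not summable and no excitation is assumed, there is no guaranteed contraction to absorb them. Our contributions are as follows.

- **Rapidly decaying gains**
  - For arbitrary digraphs with nonnegative weights, delays never matter if $\sum b^3(k)<\infty$.
  - If these digraphs are also conditionally balanced, $\sum a(k)b^3(k)<\infty$ is enough. For $a(k)=O(1/k)$, this covers every polynomially decaying consensus gain.
  - For conditionally balanced digraphs with signed weights, $\sum b^2(k)<\infty$ is enough. This part is the usual perturbation argument.
- **Slowly decaying gains**
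  - Each of the three conditions is necessary for its class. The examples have at most three nodes and delays of at most one step.
  - If $\sum a(k)b^3(k)=\infty$, a delay can also make an inconsistent algorithm consistent.

Several tools are borrowed. Uniformly positive absolute probability sequences are studied in [9], [10]. Bounds on the total variation of averaging dynamics appear in [11], [12], [13], and Lemma A.2 is a localized, weighted form of the pairwise-distance potential of [13]. The rotation produced by a closed loop of projections is the geometric phase of [14], [15].

Sections II and III describe the model and the algorithm. Sections IV and V give the sufficient conditions and their converses. Section VI evaluates them for specific gains, and Section VII concludes. The proofs are in the appendices.

*Notation and symbols:* $\|\cdot\|$: the Euclidean or spectral norm; $\langle\cdot,\cdot\rangle$: the Euclidean inner product; $\|\xi\|_{L^2}=(\mathbb E\|\xi\|^2)^{1/2}$; $\otimes$: the Kronecker product; $\mathbf 1$: the vector of ones. An empty matrix product is the identity.

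## II. Problem Formulation

### A. Measurement model

We use the model of [1]. There are $N$ nodes and an unknown parameter $x_0\in\mathbb R^n$. Node $i$ measures
$$z_i(k)=H_i(k)x_0+v_i(k),\qquad k\ge0,$$
where $H_i(k)$ is a random matrix and $v_i(k)$ is noise. Write $\mathcal H(k)=\mathrm{diag}(H_1(k),\dots,H_N(k))$, and let $v(k)$ stack the noises.

### B. Communication models

The graph at time $k$ has a random adjacency matrix $\mathcal A(k)=[a_{ij}(k)]$ with zero diagonal. Its Laplacian is $\mathcal L(k)=\mathrm{diag}(\mathcal A(k)\mathbf 1)-\mathcal A(k)$. The link from $j$ to $i$ has weight $a_{ij}(k)$ and a random delay $\lambda_{ji}(k)\in\{0,\dots,d\}$, where $d\ge1$.

Let $\mathcal F(k)$ be generated by all weights, delays, observation matrices and noises up to time $k$, with $\mathcal F(-1)$ trivial. We consider two classes of graph sequences and their intersection.

- $\Gamma_1$ is the *conditionally balanced* class of [1]. For every $k$, the matrix $\mathbb E[\mathcal A(k)|\mathcal F(k-1)]$ is a.s. nonnegative, and each of its row sums equals the corresponding column sum. The weights themselves may be negative.
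- $\Gamma_+$ consists of the sequences with $a_{ij}(k)\ge0$ a.s. No balance is required.

## III. Decentralized Cooperative Online Estimation Algorithm

Node $i$ runs
$$x_i(k+1)=x_i(k)+a(k)H_i^T(k)\big(z_i(k)-H_i(k)x_i(k)\big)+b(k)\sum_ja_{ij}(k)\big(x_j(k-\lambda_{ji}(k))-x_i(k)\big).\tag{1}$$
The following hypotheses hold throughout.

**A1.** The noise sequence is independent of the joint process of weights, delays and observation matrices. Moreover, $\mathbb E[v(k)|\mathcal F(k-1)]=0$ and $\mathbb E[\|v(k)\|^2|\mathcal F(k-1)]\le\beta_v$ for a constant $\beta_v$.

**A2.** There are constants $\beta_a,\beta_H>0$ with $|a_{ij}(k)|\le\beta_a$ and $\|H_i(k)\|\le\beta_H$ a.s.

**C1.** The gains are positive and nonincreasing, with $a(k)=O(b(k))$, $b(k)=O(b(k+1))$, $b(k)\ln k\to0$ and $\sum_ka(k)=\infty$.

**Definition III.1.** The algorithm is *consistent* if $\mathbb E\|x_i(k)-x_0\|^2\to0$ for all $i$, every starting time $s$ and all deterministic initial estimates at times $s-d,\dots,s$. Its *delay-free version* sets all delays to zero and changes nothing else.

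**Definition III.2.** The gains are *delay-insensitive on a class $\Gamma$* if, for all $N,n,d$ and every model satisfying A1–A2 with graph sequence in $\Gamma$, the algorithm is consistent if and only if its delay-free version is.

Put
$$w_{ij}(k)=b(k)a_{ij}(k),\qquad w_i(k)=\sum_jw_{ij}(k),\qquad W(k)=I_N-b(k)\mathcal L(k),$$
$$R_i(k)=a(k)H_i^T(k)H_i(k),\qquad P(k)=W(k)\otimes I_n-\mathrm{diag}(R_1(k),\dots,R_N(k)).$$
Let $e(k)$ stack the errors $e_i(k)=x_i(k)-x_0$, and let $\delta(k)=e(k+1)-e(k)$. Then
$$e(k+1)=P(k)e(k)+r(k)+a(k)\mathcal H^T(k)v(k),\tag{2}$$
$$r_i(k)=\sum_jw_{ij}(k)\big[e_j(k-\lambda_{ji}(k))-e_j(k)\big]=-\sum_jw_{ij}(k)\sum_{l=k-\lambda_{ji}(k)}^{k-1}\delta_j(l).\tag{3}$$
A *homogeneous solution* is a solution of (2) with the noise term removed. If it starts at time $s$, its *history* is $e(s-d),\dots,e(s)$.

## IV. The Case With Rapidly Decaying Gains

We first show that delayed and delay-free solutions stay close forever, whether or not they converge. The proofs for this section are in Appendix B.

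**Theorem IV.1.** Let $e$ be a homogeneous solution started at time $s$ from a bounded, $\mathcal F(s-1)$-measurable history, and put $M=\max_{i}\max_{s-d\le k\le s}\|e_i(k)\|$. Let $y$ be the delay-free homogeneous solution with $y(s)=e(s)$. There are constants $C$ and $s_0$, depending only on $N,n,d,\beta_a,\beta_H$ and the gains, such that the following hold for all $K\ge s\ge s_0$.

(i) If the graph sequence is in $\Gamma_1$ and $\sum b^2(k)<\infty$, then
$$\|e(K)-y(K)\|_{L^2}\le C\|M\|_{L^2}\Big(b(s)+\sum_{k\ge s}b^2(k)\Big).$$

(ii) If it is in $\Gamma_+$ and $\sum b^3(k)<\infty$, then a.s.
$$\|e(K)-y(K)\|\le CM\Big(b(s)+\sum_{k\ge s}b^3(k)\Big)^{1/2}.$$

(iii) If it is in $\Gamma_1\cap\Gamma_+$ and $\sum a(k)b^3(k)<\infty$, then there is an a.s. finite time $T$, determined by the graphs and gains, such that on $\{s\ge T\}$,
$$\|e(K)-y(K)\|\le CM\Big(b(s)+\Big[\sum_{k\ge s}a(k)b^3(k)\Big]^{1/3}\Big).$$
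For $n=1$, the series condition is unnecessary and the bound is $CMb(s)$.

**Theorem IV.2.** The gains are delay-insensitive on $\Gamma_1$ if $\sum b^2(k)<\infty$, on $\Gamma_+$ if $\sum b^3(k)<\infty$, and on $\Gamma_1\cap\Gamma_+$ if $\sum a(k)b^3(k)<\infty$.

**Remark 1.** For such gains, every criterion for consistency of the delay-free algorithm, necessary or sufficient, carries over unchanged to bounded delays. This needs no extra excitation, no bound on $b(0)$ and no relation $b(k)=O(a(k))$. Compare Corollaries V.2 and V.3 of [1].

## V. The Case With Slowly Decaying Gains

We now show that none of the three conditions can be weakened. In each theorem below, $d=1$, $\beta_a=\beta_H=1$, and the noise may be any sequence satisfying A1. The proofs are in Appendix C.

**Theorem V.1.** If $\sum b^2(k)=\infty$, there is a model in $\Gamma_1$ with $N=2$ and $n=1$ for which the delay-free version is consistent and the algorithm (1) is not.

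**Theorem V.2.** If $\sum b^3(k)=\infty$, the same holds for a model in $\Gamma_+$ with $N=3$, $n=1$, deterministic weights and observation matrices, and constant delays.

**Theorem V.3.** If $\sum a(k)b^3(k)=\infty$, there are two models with $N=2$, $n=3$, deterministic observation matrices, deterministic weights $a_{12}(k)=a_{21}(k)\ge0$, and delays $\lambda_{21}\equiv1$, $\lambda_{12}\equiv0$, such that:

(a) in the first, the delay-free version is consistent and (1) is not;

(b) in the second, (1) is consistent and the delay-free version is not.

Together with Theorem IV.2, these theorems answer the question.

**Corollary V.1.** The gains are delay-insensitive

- on $\Gamma_1$ if and only if $\sum b^2(k)<\infty$;
- on $\Gamma_+$ if and only if $\sum b^3(k)<\infty$;
- on $\Gamma_1\cap\Gamma_+$ if and only if $\sum a(k)b^3(k)<\infty$.

**Remark 2.** The construction for Theorem V.3 explains the last series. By slowly turning their observation directions, the two nodes rotate their errors through the angles $-\gamma$ and $\gamma$. This uses a total innovation gain of order $1/\gamma$ and shortens the errors by only $O(\gamma^2)$.

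Symmetric averaging then cancels the two rotations. A delay biases the average by order $b$ and leaves a rotation of order $b\gamma$. This dominates the loss when $\gamma$ is a small multiple of $b$, and it then accumulates at a rate of order $b^3$ per unit of innovation gain.

## VI. Example

Let $a(k)=a_0(k+1)^{-\tau_1}$ and $b(k)=b_0(k+1)^{-\tau_2}$, with $a_0,b_0>0$ and $0<\tau_2\le\tau_1\le1$. The three conditions become $\tau_2>1/2$, $\tau_2>1/3$ and $\tau_1+3\tau_2>1$. The table shows on which classes some of these gains are delay-insensitive.

| $(\tau_1,\tau_2)$ | $\Gamma_1$ | $\Gamma_+$ | $\Gamma_1\cap\Gamma_+$ |
|---|---|---|---|
| $(0.52,\ 0.52)$ | yes | yes | yes |
| $(0.4,\ 0.4)$ | no | yes | yes |
| $(1,\ 0.1)$ | no | no | yes |
| $(0.1,\ 0.1)$ | no | no | no |

The first and last rows are the exponents used in the simulations of [1]. The last row does not conflict with the convergence observed there, because the networks of Section V are not persistently excited.

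## VII. Conclusion

For three classes of graph sequences, we found the exact gains for which bounded delays cannot affect mean square consistency. With nonnegative weights, these gains go well beyond square summability.

Three questions remain open. We have not treated almost sure convergence in the presence of noise, nor unbounded observation matrices. Also, the phenomenon of Theorem V.3 occurs for $n=3$ and is impossible for $n=1$, but we do not know whether it occurs for $n=2$.

## Appendix A: Several Useful Lemmas

Below, $C$ denotes constants depending only on $N,n,d,\beta_a,\beta_H$ and the gains. We take $s_0$ so large that $a(k),b(k)\le1/2$ and $\sum_j|w_{ij}(k)|+\|R_i(k)\|\le1/2$ for $k\ge s_0$. We enlarge it whenever a factor $Cb(s_0)$ must be small. By C1, $b(k-d)\le Cb(k)$. The argument $k$ is sometimes omitted.

**Lemma A.1.** Let $c_j\ge0$, let $R$ be symmetric positive semidefinite, and suppose $\kappa=\sum_jc_j+\|R\|\le1/2$. Put
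$$u^+=u+\sum_jc_j(u_j-u)-Ru,\qquad Q=\sum_jc_j\|u_j-u\|^2+u^TRu.$$
Then $\|u^+-u\|^2\le\kappa Q$, and
$$\|u^+\|^2=\|u\|^2+\sum_jc_j(\|u_j\|^2-\|u\|^2)-Z\quad\text{with}\quad Q/2\le Z\le2Q.$$

*Proof.* The first claim is the Cauchy–Schwarz inequality. Expanding the square gives the identity with $Z=Q+u^TRu-\|u^+-u\|^2$. ∎

For nonnegative weights, the lemma applies to each node of a homogeneous solution started at $s\ge s_0$, with
$$Q_i(k)=\sum_jw_{ij}(k)\|e_j(k-\lambda_{ji}(k))-e_i(k)\|^2+e_i^T(k)R_i(k)e_i(k).$$
Hence, for $k\ge s$,
$$\|e_i(k)\|\le M,\qquad\|\delta_i(k)\|^2\le Cb(k)Q_i(k),\qquad\|\delta_i(k)\|\le CMb(k).\tag{4}$$

For an integer interval $I$, vectors $u_i(k)$ and $\alpha=1,2$, write
$$\mathcal E_\alpha(u;I)=\sum_{k\in I}\sum_{i,j}w_{ij}(k)\|u_j(k)-u_i(k)\|^\alpha.$$

**Lemma A.2.** For $k\in I=[p,q)$, let $W(k)$ be stochastic matrices with off-diagonal entries $w_{ij}(k)$ and diagonal entries at least $1/2$. Suppose $u_i(k+1)=\sum_jW_{ij}(k)u_j(k)+\phi_i(k)$. Fix a node $m$ and put
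$$\mu_i^m(k)=[W(q-1)\cdots W(k)]_{mi},\qquad B=\mathcal E_2(u;I)^{1/2}+\sum_{k\in I}\sum_i\mu_i^m(k+1)\|\phi_i(k)\|.$$
Then
$$\sum_i\mu_i^m(p)\|u_i(p)-u_m(q)\|\le B,\tag{5}$$
$$\sum_{k\in I}\sum_{i,j}\mu_i^m(k+1)^2\,w_{ij}(k)\|u_j(k)-u_i(k)\|\le4B.\tag{6}$$

*Proof.* Write $\mu=\mu^m$. Run a Markov chain backwards from $\xi_q=m$, with $\mathbb P\{\xi_k=j|\xi_{k+1}=i\}=W_{ij}(k)$. Then $\xi_k$ has law $\mu(k)$, and
$$u_{\xi_p}(p)-u_m(q)=\sum_{k\in I}\big[\Delta_k-\phi_{\xi_{k+1}}(k)\big],\qquad\Delta_k=u_{\xi_k}(k)-\sum_jW_{\xi_{k+1}j}(k)u_j(k).$$
The $\Delta_k$ are martingale differences in decreasing $k$, and $\sum_k\mathbb E\|\Delta_k\|^2\le\mathcal E_2(u;I)$. This gives (5).

Let $\Theta(k)=\sum_{i,l}\mu_i(k)\mu_l(k)\|u_i(k)-u_l(k)\|$. By (5), $\Theta(p)\le2B$. Also,
$$\Theta(k)=\sum_{i,l}\mu_i(k+1)\mu_l(k+1)\sum_{j,j'}W_{ij}W_{lj'}\|u_j(k)-u_{j'}(k)\|.$$
For $i\ne l$, convexity bounds the inner sum below by $\|u_i(k+1)-u_l(k+1)\|-\|\phi_i\|-\|\phi_l\|$. For $i=l$, the inner sum is at least $2W_{ii}\sum_jw_{ij}\|u_j-u_i\|$. So the $k$th term of (6) is at most
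$$\Theta(k)-\Theta(k+1)+2\sum_i\mu_i(k+1)\|\phi_i(k)\|.$$
Summing over $k$ proves (6). ∎

**Lemma A.3.** For a graph sequence in $\Gamma_1\cap\Gamma_+$, there is an a.s. finite $T\ge s_0$ such that
$$\text{every column sum of }W(q-1)\cdots W(k)\text{ is at least }1/4,\qquad q\ge k\ge T.\tag{7}$$

*Proof.* Fix $k\ge s_0$ and $j$. Let $u(l)\in[0,1]^N$ be $\mathbf 1$ minus the $j$th column of $W(l-1)\cdots W(k)$, and let $U(l)=\|u(l)\|^2$. Then $u(l+1)=W(l)u(l)$ and $U(k)=N-1$. By Lemma A.1, $U(l+1)\le U(l)+\zeta-Q/2$, where
$$\zeta=\sum_{i,m}w_{im}(l)\big(u_m^2(l)-u_i^2(l)\big),\qquad Q=\sum_{i,m}w_{im}(l)\big(u_m(l)-u_i(l)\big)^2.$$
Conditional balance gives $\mathbb E[\zeta|\mathcal F(l-1)]=0$.

Put $t=1/(8N^2\beta_ab(k))$. Then $|t\zeta|\le1/2$, and $t^2\zeta^2\le tQ/2$ by Cauchy–Schwarz. Since $\exp(x-x^2)\le1+x$ for $|x|\le1/2$, the process $\exp(tU(l))$ is a supermartingale. Therefore
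$$\mathbb P\{\sup\nolimits_lU(l)\ge N-1/2\}\le\exp(-t/2).$$
Outside this event the column sum is at least $(N-U(l))/2\ge1/4$ for all $l$. These probabilities are summable in $k$ because $b(k)\ln k\to0$. The Borel–Cantelli lemma completes the proof. ∎

By (7), $\sum_m\mu_i^m(k)^2\ge1/(16N)$ for $k\ge T$. Summing (6) over $m$ therefore gives, for intervals starting at or after $T$,
$$\mathcal E_1(u;I)\le C\Big(\mathcal E_2(u;I)^{1/2}+\sum_{k\in I}\|\phi(k)\|\Big).\tag{8}$$

## Appendix B: Proofs in Section IV

Variation of constants gives
$$e(K)-y(K)=\sum_{k=s}^{K-1}P(K-1)\cdots P(k+1)\,r(k).\tag{9}$$

**Proof of Theorem IV.1(i).** The symmetric part of the Laplacian of a nonnegative balanced graph is positive semidefinite. Hence $\mathbb E[P^T(k)P(k)|\mathcal F(k-1)]\le(1+Cb^2(k))I$. It follows that
$$\|P(K-1)\cdots P(k)\xi\|_{L^2}\le C\|\xi\|_{L^2}$$
for every $\mathcal F(k-1)$-measurable $\xi$.

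Let $M_K=\max_{s-d\le k\le K}\|e(k)\|_{L^2}$. For $k<K$, (3) gives $\|r(k)\|_{L^2}\le Cb(s)M_K$ if $k<s+d$, and $\|r(k)\|_{L^2}\le Cb^2(k)M_K$ otherwise. By (9),
$$\max_{s\le k\le K}\|e(k)-y(k)\|_{L^2}\le CM_K\Big(b(s)+\sum_{k\ge s}b^2(k)\Big).$$
For large $s_0$ this forces $M_K\le C\|M\|_{L^2}$, which proves (i). ∎

**Proof of Theorem IV.1(ii).** Fix a sample path and normalize $M=1$. For $\theta\in[0,1]$, let $e^\theta$ have the same history as $e$ and solve the homogeneous equation with $\theta r$ in place of $r$. Then $e^0(K)=y(K)$ and $e^1(K)=e(K)$.

In this system, node $i$ gives weight $(1-\theta)w_{ij}$ to the current value of node $j$ and weight $\theta w_{ij}$ to its delayed value. So Lemma A.1 and (4) apply, with $Q_i$ formed from these weights. Fix $\theta<1$, and let $r,\delta,Q$ refer to $e^\theta$.

Consider a random walk on (node, time) pairs. From $(i,k+1)$ it moves to $(i,k)$, $(j,k)$ and $(j,k-\lambda_{ji}(k))$ with probabilities $1-w_i(k)$, $(1-\theta)w_{ij}(k)$ and $\theta w_{ij}(k)$, respectively. It stops on reaching a time at most $s$.

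Start it with mass $1$ at each $(i,K)$ and mass $b^3(k)$ at each $(i,k)$ with $s<k<K$. The total mass is at most a constant $C_0$. Let $\mu_i(k)$ be the mass that visits $(i,k)$. Then $b^3(k)\le\mu_i(k)\le C_0$ for $s<k\le K$.

By Lemma A.1, $\|e_i^\theta(k+1)\|^2$ is at most the average of the same quantity over the next position of the walk, minus $Q_i(k)/2$. Differentiating the recursion shows that $\|\partial_\theta e_i^\theta(k+1)\|$ is at most its own average over the next position, plus $\|r_i(k)\|$. This derivative vanishes on the history. Telescoping both inequalities along the walk gives
$$\sum_{k=s}^{K-1}\sum_i\mu_i(k+1)Q_i(k)\le2C_0,\qquad\|\partial_\theta e^\theta(K)\|\le\sum_{k=s}^{K-1}\sum_i\mu_i(k+1)\|r_i(k)\|.\tag{10}$$

Put $\nu_j(k)=\sum_i\mu_i(k+1)w_{ij}(k)\le Cb(k)$. For $s<k<K$,
$$\mu_j(k)\ge(1-w_j(k))\mu_j(k+1)+(1-\theta)\nu_j(k).\tag{11}$$
In particular, $\mu_j(l+1)\ge2^{-d}\mu_j(k)$ whenever $s\le k-d\le l<k$.

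In the second sum of (10), the terms with $k<s+d$ total at most $Cb(s)$. By (3) and (4), each later term is at most
$$C\sum_j\nu_j(k)\sum_{l=k-d}^{k-1}\big(b(k)Q_j(l)\big)^{1/2}\le C\sum_j\Big(\frac{b^2(k)\nu_j(k)}{\mu_j(k)}\Big)^{1/2}\sum_{l=k-d}^{k-1}\big(\mu_j(l+1)Q_j(l)\big)^{1/2}.$$
Cauchy–Schwarz and the first bound in (10) yield
$$\|\partial_\theta e^\theta(K)\|\le Cb(s)+C\Big(\sum_j\sum_{k=s+d}^{K-1}b^2(k)\frac{\nu_j(k)}{\mu_j(k)}\Big)^{1/2}.$$

Let $\ell_j(k)=\ln(C_0/\mu_j(k))$, so that $0\le\ell_j(k)\le C/b(k)$. From (11) and $1-x\le-\ln x$,
$$(1-\theta)\frac{\nu_j(k)}{\mu_j(k)}\le2w_j(k)+\ell_j(k+1)-\ell_j(k).$$
We have $(b^2(k-1)-b^2(k))\ell_j(k)\le C(b(k-1)-b(k))$. Summation by parts therefore gives $\sum_kb^2(k)(\ell_j(k+1)-\ell_j(k))\le Cb(s)$. Consequently,
$$\|\partial_\theta e^\theta(K)\|\le C(1-\theta)^{-1/2}\Big(b(s)+\sum_{k\ge s}b^3(k)\Big)^{1/2}.$$
Integrating over $\theta$ proves (ii). ∎

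**Proof of Theorem IV.1(iii).** Take $T$ from Lemma A.3, fix a sample path with $s\ge T$, and normalize $M=1$. Unmarked sums over $k$ run over $[s,K)$. Define the probability vectors
$$\pi^T(k)=N^{-1}\mathbf 1^TW(K-1)\cdots W(k).$$
They satisfy $\pi^T(k)=\pi^T(k+1)W(k)$ and $\pi_i(k)\ge1/(4N)$.

*Step 1: the total dissipation of $e$ is bounded.* Let $V_i(k)=\|e_i(k)\|^2\in[0,1]$. By Lemma A.1,
$$V(k+1)=W(k)V(k)-Z(k)+r^V(k),\tag{12}$$
where $Z_i\ge Q_i/2$, and $r^V$ is given by (3) with $V$ in place of $e$. Put $\rho=\sum_k\|r^V(k)\|$. Multiplying (12) by $\pi^T(k+1)$ and summing gives $\sum_{k,i}Z_i(k)\le C(1+\rho)$.

Apply (8) to $V$ on $[s,K)$. Since $\mathcal E_2\le\mathcal E_1$ for numbers in $[0,1]$, we obtain $\mathcal E_1(V;[s,K))\le C(1+\rho)$. By (12), the total variation of $V$ on $[s-d,K]$ is then at most $C(1+\rho)$. Now (3) gives $\rho\le Cb(s)(1+\rho)$. Hence $\rho\le Cb(s)$ and $\sum_{k,i}Q_i(k)\le C$.

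This already settles $n=1$. By linearity we may assume that the history is nonnegative. Then $e_i\in[0,1]$, and $e$ itself satisfies (12) with $Z_i=R_ie_i\ge0$. The same argument gives $\sum_k\|r(k)\|\le Cb(s)$, and the matrix products in (9) are bounded by (4).

*Step 2: the adjoint equation.* Fix a unit vector $g\in\mathbb R^{Nn}$. Write the $i$th block of $P^T(k)\cdots P^T(K-1)g$ as $\pi_i(k)f_i(k)$. Then
$$f_j(k)=\sum_i\widehat W_{ji}(k)f_i(k+1)-\frac{\pi_j(k+1)}{\pi_j(k)}R_j(k)f_j(k+1),\qquad\widehat W_{ji}(k)=\frac{\pi_i(k+1)W_{ij}(k)}{\pi_j(k)}.\tag{13}$$
The matrix $\widehat W(k)$ is stochastic, and all ratios of entries of $\pi$ lie in $[1/(4N),4N]$. So Lemma A.1 applies to (13) for large $s_0$. It gives $\|f_i(k)\|\le N$. Weighting its identity by $\pi_j(k)$ and telescoping shows that the quantities $Q$ associated with (13) have sum at most $C$.

With $f^+=f(k+1)$, define
$$D(k)=\sum_i\big[Q_i+\langle f_i^+,R_if_i^+\rangle\big]+\sum_{i,j}w_{ij}\big[\|e_j-e_i\|^2+\|f_j^+-f_i^+\|^2\big].$$
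Note that $w_{ij}\|e_j-e_i\|^2\le2Q_i+Cb(k)\sum_{l=k-d}^{k-1}\|\delta(l)\|^2$. Together with Step 1 and Lemma A.1, this gives
$$\sum_kD(k)\le C,\qquad\|\delta(k)\|^2+\|f(k+1)-f(k)\|^2\le Cb(k)D(k).\tag{14}$$

*Step 3: reduction to the disagreement along the adjoint.* Put
$$X(k)=\sum_{i,j}w_{ij}(k)\,\big|\langle f_i(k+1),e_j(k)-e_i(k)\rangle\big|+\|r(k)\|.$$
By (9), $\langle g,e(K)-y(K)\rangle=\sum_{k,i}\pi_i(k+1)\langle f_i(k+1),r_i(k)\rangle$. The terms with $k<s+d$ total at most $Cb(s)$. In the others we expand $r_i(k)$ by (3).

For $s\le k-d\le l<k$, the definition of $D$ and (14) give
$$w_{ij}(k)\|f_i(k+1)-f_j(l+1)\|\le C\sum_{t=k-d}^k\big(b(k)D(t)\big)^{1/2}.$$
Using (14) again for $\delta_j(l)$, we get
$$w_{ij}(k)|\langle f_i(k+1),\delta_j(l)\rangle|\le Cb(k)\Big[|\langle f_j(l+1),\delta_j(l)\rangle|+\sum_{t=k-d}^kD(t)\Big].$$
By (2), $|\langle f_j(l+1),\delta_j(l)\rangle|\le NX(l)+D(l)$. Since $X(l)\le C$, summation yields
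$$|\langle g,e(K)-y(K)\rangle|\le Cb(s)+C\sum_{k=s+d}^{K-1}b(k)X(k).\tag{15}$$

*Step 4: a local estimate.* For $I=[p,q)\subseteq[s+d,K)$, put $D_I=\sum_ID(k)$, $A_I=\sum_Ia(k)$ and $\sigma=[D_I(1+A_I)]^{1/2}$. We claim that
$$\sum_{k\in I}X(k)\le C\big(D_I^{1/2}+\sigma^2+b^2(p)\big).\tag{16}$$

By Cauchy–Schwarz, $\sum_{k\in I}\sum_i(\|R_ie_i\|+\|R_if_i^+\|)\le C\sigma$. Let $\rho_I=\sum_I\|r(k)\|$. By (8) and (2), both $\mathcal E_1(e;I)$ and $\sum_I\|\delta(k)\|$ are at most $C(\sigma+\rho_I)$. By (3) and (4), $\rho_I\le Cb(p)(b(p)+\sigma+\rho_I)$. Absorbing the last term gives
$$\rho_I\le C(\sigma^2+b^2(p)),\qquad\mathcal E_1(e;I)\le C(\sigma+b(p)).$$

Let $\mu^m$ be as in Lemma A.2, and let $p\le k\le q$. Apply (5) to the recursion (13), which runs from time $q$ down to time $k$, with terminal node $i$. Its transition weights are
$$[\widehat W(k)\cdots\widehat W(q-1)]_{im}=\pi_m(q)\mu_i^m(k)/\pi_i(k),$$
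and its quantity $B$ is at most $C\sigma$. Therefore
$$\mu_i^m(k)\,\|f_m(q)-f_i(k)\|\le C\sigma.\tag{17}$$

Now fix $m$ and apply (6) to the scalars $u_i(k)=\langle f_m(q),e_i(k)\rangle$. Here $\phi_i=\langle f_m(q),r_i-R_ie_i\rangle$. By (17) and $|\langle f_i^+,R_ie_i\rangle|\le D(k)$,
$$\mu_i^m(k+1)|\phi_i(k)|\le N\|r_i(k)\|+D(k)+C\sigma\|R_ie_i\|.$$
So the right side of (6) is at most $C(D_I^{1/2}+\sigma^2+\rho_I)$.

By (17), replacing $f_m(q)$ with $f_i(k+1)$ on the left side of (6) costs at most $C\sigma\mathcal E_1(e;I)\le C(\sigma^2+b^2(p))$. Summing over $m$ and using $\sum_m\mu_i^m(k+1)^2\ge1/(16N)$ proves (16).

*Step 5: summation.* For $h\ge0$, let $\beta_h=2^{-h}b(s)$ and $J_h=\{k\in[s+d,K):\beta_h/2<b(k)\le\beta_h\}$. Write $D_h$ and $A_h$ for the sums of $D(k)$ and $a(k)$ over $J_h$, and put $L=1+\lfloor D_h^{1/3}A_h^{2/3}\rfloor$.

Cut $J_h$ into at most $L$ intervals with $A_I\le A_h/L+1$. By (16) and Cauchy–Schwarz,
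$$\sum_{k\in J_h}X(k)\le C\Big((LD_h)^{1/2}+D_h(2+A_h/L)+L\beta_h^2\Big)\le C\big(1+D_h^{2/3}A_h^{1/3}\big).$$
The last step uses $D_h\le C$ and $A_h\beta_h^3\le8\sum_{k\ge0} a(k)b^3(k)\le C$. By Hölder's inequality and (14),
$$\sum_{k=s+d}^{K-1}b(k)X(k)\le C\sum_h\Big(\beta_h+D_h^{2/3}(A_h\beta_h^3)^{1/3}\Big)\le Cb(s)+C\Big[\sum_{k\ge s}a(k)b^3(k)\Big]^{1/3}.$$
Since $g$ was arbitrary, (15) proves (iii). ∎

Call the algorithm *stable* if every homogeneous solution with a deterministic history tends to zero in $L^2$, for every starting time. By linearity, the same then holds for bounded random histories. Consistency always implies stability, because the difference of two runs is a homogeneous solution.

**Lemma B.1.** Suppose that the graph sequence is in $\Gamma_+$, or that it is in $\Gamma_1$ and $\sum b^2(k)<\infty$. Then stability implies consistency, with or without delays.

*Proof.* Let $\Psi(K,k)\xi$ be the value at time $K$ of the homogeneous solution with $e(k+1)=\xi$ and zero earlier history. By A1, the part of $e(K)$ due to the noise has second moment at most
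$$\beta_v\sum_{k<K}a^2(k)\,\mathbb E\|\Psi(K,k)\mathcal H^T(k)\|^2.\tag{18}$$
Each term tends to zero as $K\to\infty$, by stability. It remains to show that the sum over $k\ge k_1$ is small for large $k_1\ge s_0$, uniformly in $K$.

In the second case, the proof of Theorem IV.1(i) gives $\mathbb E\|\Psi(K,k)\|^2\le C$. Since $\sum a^2(k)<\infty$, this suffices.

In the first case, fix a sample path. Replace $v$ by an arbitrary input $u$, and start from a zero history at time $k_1$. With $\alpha=a(k)/(1-w_i(k))$,
$$e_i(k+1)=\sum_jw_{ij}e_j(k-\lambda_{ji}(k))+(1-w_i)\big[e_i+\alpha H_i^T(u_i-H_ie_i)\big].$$
Since $\alpha\|H_i\|^2\le1$, the bracket has squared norm at most $\|e_i\|^2+\alpha\|u_i\|^2$. By convexity and induction, $\|e_i(K)\|^2\le\sum_{k=k_1}^{K-1}a(k)\|u(k)\|^2$.

Thus the block row matrix with blocks $a^{1/2}(k)\Psi(K,k)\mathcal H^T(k)$, $k_1\le k<K$, has norm at most $N^{1/2}$. It has $Nn$ rows, so its squared Frobenius norm is at most $N^2n$. The tail of (18) is therefore at most $\beta_vN^2n\,a(k_1)$. ∎

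**Proof of Theorem IV.2.** By Lemma B.1, it suffices to compare stability. Each homogeneous solution with a deterministic history is bounded, with or without delays. In the first case it is bounded in $L^2$, by the proof of Theorem IV.1(i). In the other two it is bounded by a constant, by (4).

Suppose that the delay-free version is stable, and let $e$ be such a solution of the delayed equation. Let $y^s$ be the delay-free homogeneous solution with $y^s(s)=e(s)$. Theorem IV.1 gives
$$\lim_{s\to\infty}\sup_{K\ge s}\|e(K)-y^s(K)\|_{L^2}=0,$$
where in the third case we also use (4) and $\mathbb P\{T>s\}\to0$. Each $y^s$ tends to zero in $L^2$, so $e$ does too.

For the converse, take a delay-free homogeneous solution $y$. Compare it in the same way with the delayed solution whose history is $y(s-d),\dots,y(s)$. ∎

## Appendix C: Proofs in Section V

Each construction begins at a time so late that the gains are as small as needed. All weights, observation matrices and delays not mentioned are zero.

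**Proof of Theorem V.1.** Time is divided into stages, each beginning with a run of pairs of steps. For a pair $(k,k+1)$, put $\beta=b(k+1)$, draw new independent fair signs $\xi,\xi'$, and set
$$w_{21}(k)=\beta\xi,\qquad w_{12}(k+1)=\beta\xi',\qquad\lambda_{21}(k+1)=1\iff\xi\ne\xi'.$$
The conditional mean graph is zero, so the sequence is in $\Gamma_1$.

The run ends when the sum $S$ of $\beta^2$ over its pairs first reaches $1$. This happens because $b$ is monotone and $\sum b^2(k)=\infty$. To end the stage, both nodes observe with $H_1(k)=H_2(k)\in[0,1]$, chosen so that homogeneous solutions are multiplied by exactly $\exp(-6S/5)$. This is possible because $\sum a(k)=\infty$.

Let $u=e_1-e_2$ for a homogeneous solution. With delays, a pair multiplies $u$ by $(1-\beta\xi)^2$ if $\xi=\xi'$, and by $1-\beta\xi-\beta\xi'=1$ otherwise. It therefore multiplies $\mathbb Eu^2$ by
$$1+3\beta^2+\beta^4/2\ge\exp(5\beta^2/2).$$
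A stage multiplies $\mathbb Eu^2$ by at least $\exp(S/10)$. So (1) is not stable, and hence not consistent.

Without delays, first omit the observation factors, which are scalars. Each step of a pair multiplies $\mathbb Eu^2$ by $1+\beta^2$, and it raises $\mathbb Ee_2^2$ by no more than it raises $\mathbb Eu^2$. So over any period $\mathbb E\|e\|^2$ grows by a factor at most $C\exp(2\sum S)$, where the sum is over the complete stages in that period.

Restoring the observation factors gives $\mathbb E\|\Psi(K,k)\|^2\le C\exp(-2h/5)$, where $h$ is the number of complete stages between $k$ and $K$. This proves stability. The sum of $a(k)H_1^2(k)$ over a stage is at most $6S/5\le12/5$, and $a(k)\to0$. Hence (18) tends to zero, and the delay-free version is consistent. ∎

**Proof of Theorem V.2.** Start at time $s_1$. Only node 3 observes, with $H_3=1$, and $\lambda_{21}\equiv1$. Given $s_1,\dots,s_m$, put $S_m=\sum_{l\le m}b^2(s_l)$ and set
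$$a_{23}(s_m)=1,\qquad a_{12}(s_m+1)=1,\qquad a_{21}(k)=1\quad(s_m+2\le k<s_{m+1}).$$
Here $s_{m+1}$ is the first time with $\sum_{k=s_m+2}^{s_{m+1}-1}b(k)\ge2+S_m$. We have
$$\infty=\sum_{k\ge s_1}b^3(k)\le\sum_mb^2(s_m)(4+S_m),$$
so $S_m\to\infty$.

Without delays, every homogeneous solution has $e_3\to0$. Split it at time $s_m$ into the solutions starting from $(0,0,e_3)$ and $(e_1,e_2,0)$. The entries of the first stay bounded by $|e_3(s_m)|$. For the second, each period $[s_l,s_{l+1})$ multiplies $\max(|e_1|,|e_2|)$ by at most
$$1-b(s_l)b(s_l+1)\le1-b^2(s_{l+1}),$$
so it tends to zero. Letting $m\to\infty$ gives stability, and Lemma B.1 gives consistency.

With the delay, take the homogeneous solution with $e(s_1)=(1,1,0)$, and put $u_m=e_1(s_m)-e_2(s_m)$. At time $s_m+1$, node 1 receives $e_2(s_m)$. So in period $m$ the value $e_1$ drops by $b(s_m+1)u_m$, and
$$0\le u_{m+1}\le\exp(-2-S_m)\,(u_m+b(s_m)).$$
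The numbers $L_m=b(s_m)u_m$ thus satisfy $L_1=0$ and $L_{m+1}\le\frac13\big(L_m+b^2(s_m)\exp(-S_m)\big)$. Moreover,
$$\sum_mb^2(s_m)\exp(-S_m)\le\int_0^\infty\exp(-x)\,dx=1.$$
Hence $\sum_mL_m\le1/2$, so $e_1(k)\ge1/2$ for all $k$. The algorithm (1) is not consistent. ∎

For the last proof, identify the plane $\Pi=\mathbb R^2\times\{0\}\subset\mathbb R^3$ with $\mathbb C$.

**Lemma C.1.** Let $|\gamma|>0$ be sufficiently small. Let $I$ be an interval on which $a(k)\le1/2$ and $\sum_Ia(k)\ge1/|\gamma|$. There are unit row vectors $H(k)$ such that the ordered product $F$ of the matrices $I_3-a(k)H^T(k)H(k)$, $k\in I$, satisfies
$$\|Fu-\exp(\mathrm i\gamma)u\|\le C\gamma^2\|u\|,\qquad u\in\Pi.$$

*Proof.* Split $I$ into three intervals, each with total gain $A\ge1/(4|\gamma|)$. We first show that one such interval can tilt a plane through an angle $0\le\alpha\le C|\gamma|^{1/2}$.

Let $p,u$ be an orthonormal basis of the plane, where $p$ is the desired axis. At each step choose $H(k)$ orthogonal to $p$, at angle $\pi/2+\psi$ from the current image of $u$. The step fixes $p$. It multiplies the length of the image of $u$ by a factor in $[1-a(k)\psi^2,1]$. For small $\psi\ge0$, it turns that image through the angle
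$$\arctan\frac{a(k)\sin\psi\cos\psi}{1-a(k)\sin^2\psi}\ge\frac{a(k)\psi}{2}.$$
By continuity, some $\psi\in[0,2\alpha/A]$ gives the total angle $\alpha$. The loss of length is at most $A\psi^2\le C\gamma^2$. So on the given plane, the product is within $C\gamma^2$ of the rigid rotation about $p$ through $\alpha$. Either sense of rotation is possible.

Now take a geodesic triangle on the unit sphere with a vertex at the normal of $\Pi$, area $|\gamma|$ and sides $O(|\gamma|^{1/2})$. Move the normal around this triangle by three tilts. Each of the corresponding rigid rotations acts on the current plane as parallel transport along a side.

By the Gauss–Bonnet theorem, their composition rotates $\Pi$ through $\pm|\gamma|$, and the orientation of the triangle selects the sign. All factors are contractions, so the three errors add. ∎

**Proof of Theorem V.3.** We measure states in the norm $\max_i\|e_i\|$. By Lemma B.1, it suffices to consider homogeneous solutions. For $\beta=2^{-h}$, let $J_h=\{k:\beta\le b(k)<2\beta\}$ and $A_h=\sum_{J_h}a(k)$. The hypothesis gives $\sum_hA_h8^{-h}=\infty$.

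*Cycles.* Given $\eta\in(0,1]$, put $\gamma=\eta\beta$. A cycle lies inside one $J_h$ and has two parts.

1. The link is off. Nodes 1 and 2 apply Lemma C.1 with the angles $-\gamma$ and $\gamma$, on a shortest admissible interval. One idle step follows.
2. Nobody observes, and $w_{12}=w_{21}=\beta$ for $\lceil1/(\beta\gamma)\rceil$ steps.

A cycle uses a total innovation gain of at most $C/\gamma$. It acts as a nonexpansive linear map of the current state, independently of the earlier history.

Consider part 2 and put $u=e_1-e_2$. Without the delay, $e_1+e_2$ is conserved and $u(k+1)=(1-2\beta)u(k)$. With the delay, $e_1(k)+e_2(k)+\beta e_2(k-1)$ is conserved. The first step is unchanged because of the idle step, and afterwards
$$u(k+1)=(1-2\beta)u(k)-\beta^2u(k-1).$$
In both cases, induction shows that $t$ steps multiply $\|u\|$ by at most $(1-\beta)^t$. At the end of the cycle this factor is at most $\exp(-1/\gamma)\le\gamma^2$.

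So for states of norm at most one, and up to an error $C\gamma^2$, part 2 replaces both components by
$$\frac{e_1+e_2}{2}\quad\text{without the delay},\qquad\frac{e_1+(1+\beta)e_2}{2+\beta}\quad\text{with the delay}.$$
Put $\omega=\beta\gamma/(2+\beta)$. Then $\gamma^2\le3\eta\omega$, and
$$\frac{\exp(-\mathrm i\gamma)+(1+\beta)\exp(\mathrm i\gamma)}{2+\beta}=\exp(\mathrm i\omega)+O(\gamma^2).$$
Let $p\in\Pi$ be a unit vector. Up to an error $C\eta\omega$, a cycle fixes $(p,p)$ without the delay, and multiplies it by $\exp(\mathrm i\omega)$ with the delay.

*Stages.* The stages are numbered $m=m_0,m_0+1,\dots$, with $m_0$ large. Stage $m$ uses $\eta=2^{-m}$ and runs cycles until the sum of their angles $\omega$ first reaches $\pi/2$. Whenever a cycle does not fit into the rest of $J_h$, the network idles until $J_h$ ends.

A whole $J_h$ holds at least $A_h\gamma/C-1$ cycles, whose angles total at least $\eta^2A_h\beta^3/C-\beta^2$. The sum of these bounds over $h$ diverges, so the run of cycles ends. Its total angle exceeds $\pi/2$ by at most $\eta$, and its accumulated error is at most $C\eta$.

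To finish the stage, choose a unit vector $p_m\in\Pi$. With the link off, both nodes observe in turn two orthonormal directions orthogonal to $p_m$. They do so until the resulting product is within $\eta$ of the orthogonal projection onto $p_m$. This is possible because $\sum a(k)=\infty$.

Up to an error $C2^{-m}$, stage $m$ has two properties. It maps every state of norm at most one to a multiple of $(p_m,p_m)$. It also maps $(p_{m-1},p_{m-1})$ to $c_m(p_m,p_m)$, where
$$c_m=\langle p_{m-1},p_m\rangle\quad\text{without the delay},\qquad c_m=\langle\mathrm ip_{m-1},p_m\rangle\quad\text{with the delay},$$
and the inner product is the real one.

If $c_m\equiv0$, the composition of stages $m$ and $m+1$ has norm at most $C2^{-m}$, so the algorithm is stable. If $c_m\equiv1$, the solution started from $(p_{m_0-1},p_{m_0-1})$ is within $C2^{-m_0}<1/2$ of $(p_m,p_m)$ after every stage $m$, so the algorithm is not stable.

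The choice $p_m=\mathrm i^m$ gives $c_m\equiv0$ without the delay and $c_m\equiv1$ with it, which proves (a). The choice $p_m\equiv1$ gives the reverse, which proves (b). ∎
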